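# Near-optimal coresets for multiclass logistic regression via spanning trees of overlapping cell types

Claude

*Autonomous unpublished manuscript*

## Abstract

Cell type annotation has many classes, but relative-error coresets for logistic regression have been developed for two. Li, Do, Ko and Canzar proposed that a constant number of cells per type suffices to represent an atlas. We determine when this holds for the multinomial (softmax) loss, up to logarithmic factors and in the worst case given the pairwise overlaps of the types.

To each pair of types we attach a complexity that extends the binary measure μ, is measured against the spread of the whole atlas, and may be infinite. With these complexities as edge weights, let κ be the smallest maximum expected weighted degree of a random spanning tree on the $K$ types. If κ is finite, a sample of $\tilde O(\kappa Kd/\epsilon^2)$ cells in dimension $d$ preserves the loss of every model within a factor $1\pm\epsilon$. We prove a lower bound that matches up to logarithms for every prescribed matrix of pairwise complexities, provided its entries and $d$ are at least polylogarithmic and $\epsilon$ is below an absolute constant. Thus a bounded-degree tree of well-overlapping types is enough even if all other pairs are separable, while a single hub type can cost an extra factor $K$. When leverage scores are nearly uniform, drawing equally many cells uniformly from each type attains the upper bound for the class-balanced loss.

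## 1 Introduction

Logistic regression is a standard tool for transferring cell type labels from a reference atlas. To speed up training, Li, Do, Ko and Canzar [1] fit it on a small sample with equally many cells from each type, and they report accurate annotation on several atlases. They justify this through coresets, which are weighted subsets that preserve the loss of every model. Their central suggestion is that the number of cells required per type is constant.

The supporting theory concerns two classes. Munteanu et al. [2] showed that small coresets do not always exist and introduced a complexity measure μ that controls their size. Sampling by Lewis weights gives $\tilde O(\mu^2d/\epsilon^2)$ rows [3], and Munteanu and Omlor [4] reduced the size to $\tilde O(\mu d/\epsilon^2)$. Space lower bounds of $\tilde\Omega(d/\epsilon^2)$ and $\tilde\Omega(\mu d)$ appear in [5], and dimension-free bounds for regularized binary losses in [6]. For many classes, subsampling has been analyzed through the asymptotic variance of the fitted coefficients [7, 8]. We know of no earlier near-tight relative-error coreset bound for the softmax loss.

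The argument in [1] passes to many classes by treating each type against the rest. This leaves two difficulties. First, if the model has an intercept, the rarest of $K$ types has one-versus-rest complexity at least $K-1$, as the constant classifier shows. Second, the joint model has $Kd$ parameters. General tools, such as the sparsification of sums of norms [9], pay for this dimension on top of the complexity. The resulting number of cells per type grows with the number of types.

Here we show that the answer depends on how the types overlap. It suffices that they be connected by a tree of overlapping pairs in which no type has many neighbors, as along a branching differentiation process. The coreset size is governed by a fractional minimum-degree spanning tree, and this holds in both directions. For every matrix of pairwise complexities in the parameter range of Theorem 2, some dataset requires that size up to logarithmic factors. We also show that one-versus-rest complexities can underestimate the size by a factor of order $K$.

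## 2 Methods

We first state the upper bound (Theorem 1), then define the complexity measure on which it depends, and then state the lower bound (Theorem 2). Section 2.2 describes the sampling schemes. Full proofs are in the Supplementary Sections. Throughout, $C$ and $c$ are positive absolute constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors that do not involve the number of cells.

### 2.1 Coreset size from pairwise overlaps

**Problem Setting** A dataset consists of cells $x_1,\dots,x_n\in\mathbb R^d$, types $y_i\in[K]$ with $K\ge2$, and weights $c_i>0$ summing to one. The choice $c_i=1/n$ gives the ordinary loss. The choice $c_i=1/(Kn_{y_i})$, where $n_k$ counts the cells of type $k$, gives the class-balanced loss. An intercept is a constant coordinate. For $W=(w_1,\dots,w_K)$ with $w_k\in\mathbb R^d$, put

$$\ell_i(W)=\ln\sum_{j=1}^K e^{\langle w_j-w_{y_i},x_i\rangle},\qquad \mathcal L(W)=\sum_i c_i\ell_i(W).\tag{1}$$

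An *$\epsilon$-coreset* is a reweighted subset of the cells whose loss $\tilde{\mathcal L}$ satisfies $|\tilde{\mathcal L}(W)-\mathcal L(W)|\le\epsilon\mathcal L(W)$ for all $W$. This inequality survives the addition of any nonnegative penalty to both losses. We write $|u|$ for the Euclidean norm and $\|u\|_X=\sum_ic_i|\langle x_i,u\rangle|$.

**Theorem 1 (Main).** *Let a dataset have finite tree complexity κ (Definition 1), and let $0<\epsilon\le1/2$. A $D$-admissible sample (Section 2.2) of size*

$$m\ \ge\ C\,\frac{\kappa KD}{\epsilon^2}\,\ln^5\frac{\kappa K^2D}{\epsilon}\tag{2}$$

*is an $\epsilon$-coreset with probability at least $0.99$. Every dataset has a sampling scheme with $D\le d+1$.*

**Proof Outline for Theorem 1** Given a random spanning tree $T$ on $[K]$, define the length of a model by

$$\operatorname{len}(W)=\mathbb E\sum_{jk\in T}\|w_j-w_k\|_X .$$

The main step requires no overlap assumption.

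**Lemma 1 (Error in Terms of Length).** *Fix any dataset, any distribution of $T$, any $M\ge1$ and $0<\epsilon\le1/2$. With probability at least $0.99$, a $D$-admissible sample of size $m\ge CMD\epsilon^{-2}\ln^5(MDK/\epsilon)$ satisfies*

$$|\tilde{\mathcal L}(W)-\mathcal L(W)|\le\epsilon\Big(\mathcal L(W)+\frac{1+\operatorname{len}(W)}M\Big)\quad\text{for all }W.$$

The number of types enters only through a logarithm. The reason is that the $K$ vectors of a short model lie on a short curve. Up to logarithms, such a curve is no more expensive to describe than one vector. The second step shows that overlap forces models of small loss to be short.

**Lemma 2 (Loss Controls Length).** *If κ is finite, then $K\kappa\ge1$, and a distribution of $T$ attaining κ satisfies $1+\operatorname{len}(W)\le7K\kappa\,\mathcal L(W)$ for all $W$.*

Theorem 1 follows by applying Lemma 1 with $M=7K\kappa$ and accuracy $\epsilon/2$. The lemmas are proved in Supplementary Sections 1 and 2.

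**Complexity Measure κ** Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. A vector $u$ that tries to separate type $j$ from type $k$ makes total error

$$O_{jk}(u)=\sum_{y_i=j}c_i\langle x_i,u\rangle_-+\sum_{y_i=k}c_i\langle x_i,u\rangle_+ .$$

**Definition 1 (Pair and Tree Complexity).** *For $j\ne k$, let*

$$\mu_{jk}=\sup_{\|u\|_X>0}\frac{\|u\|_X}{K\,O_{jk}(u)},\qquad 
\kappa=\min\ \max_{k\in[K]}\ \mathbb E\sum_{j:\,jk\in T}\mu_{jk}.\tag{3}$$

*The minimum is over distributions of spanning trees $T$ on $[K]$ that use only pairs with $\mu_{jk}<\infty$. If there is no such tree, $\kappa=\infty$.*

The matrix $(\mu_{jk})$ is symmetric. Given this matrix, κ is the value of a linear program over the spanning tree polytope. The sampling scheme does not need to know the trees.

The binary measure μ of [2] is the largest ratio of correctly signed to incorrectly signed absolute score. For $K=2$ we therefore have $\kappa=\mu_{12}=(1+\mu)/2$. More generally, suppose a pair has binary complexity μ and satisfies

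$$\sum_{y_i\in\{j,k\}}c_i|\langle x_i,u\rangle|\ge \frac{2\|u\|_X}{AK}\quad\text{for all }u.$$

For balanced weights, this says that the pair is at least $1/A$ as spread out as the atlas in every direction. Then $\mu_{jk}\le A(1+\mu)/2$. Section 3.2 shows that the comparison with the whole atlas cannot simply be dropped.

**Theorem 2 (Matching Lower Bound).** *Let $(\bar\mu_{jk})_{j\ne k}$ be any symmetric matrix with entries in $[1,\infty]$ whose value κ in (3) is finite. Let $0<\epsilon\le10^{-5}$ and $\Lambda=\ln(K\kappa/\epsilon)$. Assume $d\ge C\Lambda$ and $\bar\mu_{jk}\ge C\Lambda^3$ for all pairs. Then there is an unweighted dataset in $\mathbb R^d$, with $K$ types of equal size and $\mu_{jk}\le\bar\mu_{jk}$ for all pairs, for which every $\epsilon$-coreset has at least*

$$c\,\frac{\kappa Kd}{\epsilon^2\Lambda^8}\tag{4}$$

*cells.*

**Proof Outline for Theorem 2** There are three stages.

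(1) Duality turns a large κ into a partition of the types into groups. A small number of ambiguous cells then supplies all the overlap required between groups.

(2) Each group but one uses its own coefficient vector to probe a small region of the remaining group. These probes act simultaneously, but the ambiguous cells are paid for only once, since a cell's loss depends on its strongest competitor.

(3) Each region needs about $d/\epsilon^2$ cells, and the errors from the probed regions add up.

The full proof is in Supplementary Section 3.

### 2.2 Coreset construction

By restricting to their span, assume that the cells span $\mathbb R^d$. Put $a_i=c_ix_i$. A probability vector $p$ is *$D$-admissible* if there are scores $s_i$ with $s_i+c_i\le Dp_i$ and

$$a_i^\top\Big(\sum_j a_ja_j^\top/s_j\Big)^{-1}a_i\le s_i^2\quad\text{for all }i.\tag{5}$$

Here $s_i>0$, except that zero rows get $s_i=0$ and are omitted from (5). A *$D$-admissible sample* consists of independent draws $i_1,\dots,i_m$ whose distributions average to such a $p$. Each draw of cell $i$ receives weight $c_i/(mp_i)$.

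**Lewis Weight Sampling** The $\ell_1$ Lewis weights of the rows $a_i$ satisfy (5) with equality and sum to $d$ [10]. Hence $p_i=(s_i+c_i)/(d+1)$ is $(d+1)$-admissible. Constant-factor approximations give $D=O(d)$. They can be computed in time nearly linear in the number of nonzero entries plus a polynomial in $d$ [10].

**Balanced Sampling** The next statement covers the scheme of [1], with draws made with replacement.

**Corollary 1.** *Use class-balanced weights, assume $\kappa<\infty$, and put $\Sigma=\sum_ic_ix_ix_i^\top$. Suppose $x_i^\top\Sigma^{-1}x_i\le Ad$ for every cell. Then $\tilde O(A\kappa d/\epsilon^2)$ uniform draws from each type, all with equal weight, form an $\epsilon$-coreset with probability at least $0.99$.*

*Proof.* The scores $s_i=Adc_i$ satisfy (5). Equally many uniform draws from each type have average distribution $p=c$, which is therefore $(Ad+1)$-admissible. Every draw has weight $1/m$. ∎

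The weighted mean of $x_i^\top\Sigma^{-1}x_i$ is $d$, so $A$ measures how far the leverage scores are from uniform. The bound does not involve the size of the atlas or the abundances of the types.

## 3 Results

### 3.1 Bounded-degree trees give a nearly constant number of cells per type

For a connected graph $G$ on $[K]$, let $\Delta(G)$ be the smallest maximum degree of a spanning tree of $G$.

**Corollary 2.** *Consider the datasets with $\mu_{jk}\le\mu$ on all edges of $G$. Each has an $\epsilon$-coreset with, on average,*

$$\tilde O\big(\Delta(G)\,\mu d/\epsilon^2\big)$$

*cells per type. This is optimal up to logarithmic factors whenever the hypotheses of Theorem 2 hold for the matrix that equals μ on $G$ and ∞ elsewhere.*

*Proof.* This matrix has $\kappa=\mu\delta$ for some $\delta$ with $1\le\delta\le\Delta(G)$. Singh and Lau [11] proved that if a convex combination of spanning trees has all degrees at most an integer $b$, then some spanning tree has all degrees at most $b+1$. So $\Delta(G)\le\lceil\delta\rceil+1\le3\delta$. Apply Theorems 1 and 2. ∎

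A path, a binary tree and a complete graph therefore have the same worst-case cost up to logarithms. Neither the diameter nor the expansion of the overlap graph matters.

Many weak overlaps can also replace one strong overlap. Take two paths of $K/2$ types with edge complexity μ, joined by a perfect matching with edge complexity $\mu K/2$. Every single spanning tree has a weighted degree of at least $\mu K/2$. Choosing the matching edge uniformly at random gives $\kappa\le3\mu$.

### 3.2 Binary complexities do not determine the coreset size

**One-versus-rest** Let $G$ be a star with edge complexity μ, so that the prescribed matrix has $\kappa=(K-1)\mu$. Every type $k$ has a neighbor $j$, so its one-versus-rest error is at least $O_{kj}(u)\ge\|u\|_X/(K\mu)$. Each one-versus-rest problem thus has a coreset of size $\tilde O(\mu Kd/\epsilon^2)$. In the range of Theorem 2, the softmax loss can nevertheless require $\tilde\Omega(\mu K^2d/\epsilon^2)$ cells.

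**One-versus-one** If pairs are measured without reference to the atlas, the gap can be exponential.

**Proposition 1.** *For $K\ge7$ there is a class-balanced dataset in $\mathbb R^3$ in which consecutive types have binary complexity at most $3$, but every $\frac12$-coreset has at least $\lfloor2^{(K-1)/3}\rfloor$ cells.*

The proof is in Supplementary Section 4.

### 3.3 Separable lineages under ridge regularization

An atlas may contain lineages that do not overlap at all, in which case $\kappa=\infty$. Lemma 1 still applies. For $\lambda>0$, let $\mathcal L_\lambda=\mathcal L+\frac\lambda2\|W\|_F^2$ and $\mathcal L^*=\min\mathcal L_\lambda$.

**Corollary 3.** *Assume $\sum_ic_ix_ix_i^\top\preceq I$. Partition the types into $r$ lineages. Suppose the submatrix of $(\mu_{jk})$ on each lineage has value at most $\kappa_0$ in (3), with value $0$ for a single type. Then, with probability at least $0.99$, a Lewis weight sample of size*

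$$\tilde O\Big(\Big(1+K\kappa_0+\frac1{\mathcal L^*}+\sqrt{\frac r{\lambda\mathcal L^*}}\Big)\frac d{\epsilon^2}\Big)$$

*preserves $\mathcal L_\lambda$ within a factor $1\pm\epsilon$ for all $W$.*

*Proof.* Join the optimal random trees of the lineages by a path through one type from each. By the proof of (6) below, the edges within lineages contribute at most $K\kappa_0\mathcal L(W)$ to the length. Since $\|u\|_X\le|u|$, the path contributes at most

$$2\sqrt r\,\|W\|_F\le\sqrt{8r\mathcal L_\lambda(W)/\lambda}\le\mathcal L_\lambda(W)\sqrt{8r/(\lambda\mathcal L^*)}.$$

Also $1\le\mathcal L_\lambda(W)/\mathcal L^*$. Apply Lemma 1 with accuracy $\epsilon/2$ and $M=1+K\kappa_0+1/\mathcal L^*+\sqrt{8r/(\lambda\mathcal L^*)}$. ∎

## 4 Conclusion

Given the pairwise complexities of the types, the worst-case number of cells per type needed to preserve the softmax loss is $\kappa d/\epsilon^2$, up to logarithms and within the range of Theorem 2. This identifies when the constant-per-type principle of [1] holds for the joint model. With nearly uniform leverage scores, balanced sampling attains the upper bound for the balanced loss.

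Three limitations remain. The logarithmic factors are not optimized. The lower bound concerns the worst dataset with given overlaps, so a particular atlas may compress further. Finally, we do not give an efficient algorithm for $\mu_{jk}$ itself. It can be bounded through the binary measure of the pair when the relative spread of the pair is known.

## Supplementary Section 1: Proof of Lemma 2

Define

$$f_i(W)=\max_j\langle w_j-w_{y_i},x_i\rangle,\qquad F(W)=\sum_ic_if_i(W).$$

Then $0\le f_i\le\ell_i\le f_i+\ln K$. Replacing $W$ by $tW$ and letting $t\to\infty$ shows that every $\epsilon$-coreset also satisfies $|\tilde F-F|\le\epsilon F$. We use this in the lower bounds.

Since $O_{jk}(u)\le\|u\|_X$, we have $\mu_{jk}\ge1/K$. Every vertex of a spanning tree has a neighbor, so $K\kappa\ge1$.

Put $\theta_{jk}=\Pr(jk\in T)\mu_{jk}/\kappa$, with $\theta_{jk}=0$ for unused pairs. Then $\sum_j\theta_{jk}\le1$. Hence a cell of type $k$ satisfies $f_i(W)\ge\sum_j\theta_{jk}\langle w_j-w_k,x_i\rangle_+$. Summing over cells gives

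$$\mathcal L(W)\ge F(W)\ge\sum_{j<k}\theta_{jk}\,O_{jk}(w_j-w_k)\ge\frac{\operatorname{len}(W)}{K\kappa}.\tag{6}$$

This proves the lemma when $\operatorname{len}(W)\ge1$.

Otherwise, let $R_i=\max_{j,k}\langle w_j-w_k,x_i\rangle$. For every spanning tree, $R_i\le\sum_{jk\in T}|\langle w_j-w_k,x_i\rangle|$, so $\sum_ic_iR_i\le\operatorname{len}(W)<1$. Also $\ell_i\ge\ln(1+e^{-R_i})$. Jensen's inequality gives $\mathcal L(W)\ge\ln(1+e^{-1})>2/7$. Therefore $1+\operatorname{len}(W)<2\le7K\kappa\mathcal L(W)$. ∎

## Supplementary Section 2: Proof of Lemma 1

In this section $\Lambda=\ln(mK)$, and $m\ge D$. For a fixed sample, define the seminorm

$$\|u\|_S=\max_{\alpha\le m}|\langle a_{i_\alpha},u\rangle|/s_{i_\alpha},$$

where zero rows contribute zero.

We use the dual Sudakov inequality [13, Section 3.3]. For any norm $\|\cdot\|_*$ and a standard Gaussian vector $g$, a Euclidean ball of radius $R$ can be covered by $\exp\big(C(R\,\mathbb E\|g\|_*/\delta)^2\big)$ balls of $\|\cdot\|_*$-radius δ.

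The first covering bound goes back to [12]. We prove the form we need.

**Lemma 3 (One Vector).** *We have $\|u\|_S\le\|u\|_X$. For all $R,\delta>0$, the set $\{\|u\|_X\le R\}$ can be covered by $\exp(C\Lambda R/\delta)$ balls of $\|\cdot\|_S$-radius δ.*

*Proof.* Choose coordinates in which $\sum_ia_ia_i^\top/s_i=I$. By (5), $|a_i|\le s_i$. Define

$$\|u\|_{(q)}=\Big(\sum_is_i\,|\langle a_i,u\rangle/s_i|^q\Big)^{1/q},\qquad \|u\|_{(\infty)}=\max_i|\langle a_i,u\rangle|/s_i .$$

Then $\|u\|_{(1)}=\|u\|_X$ and $\|u\|_{(\infty)}\le|u|=\|u\|_{(2)}$. From $\|u\|_{(2)}^2\le\|u\|_{(1)}\|u\|_{(\infty)}$ we get $\|u\|_{(\infty)}\le\|u\|_X$. It follows that $\|u\|_S\le\|u\|_X$ and $\|u\|_{(q)}\le\|u\|_X$ for all $q\ge1$.

Take $q=2+\ln D$ and $\|u\|_*=\max(\|u\|_{(q)},\|u\|_S)$. Since $\sum_is_i\le D$,

$$\mathbb E\|g\|_*\le\sqrt q\,D^{1/q}+\sqrt{2\ln(2m)}\le C\sqrt\Lambda .$$

By scaling, take $R=1$. If $\delta\ge1$, one ball suffices. Otherwise we construct, for $t=1,\frac12,\frac14,\dots$, partitions of $\{\|u\|_X\le1\}$ into parts of $\|\cdot\|_*$-diameter at most $2t$. For $t=1$, one part suffices.

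Let $v$ be the difference of two points in one part. Hölder's inequality with $\theta=(q-2)/(q-1)$ gives

$$|v|^2\le\|v\|_{(1)}^\theta\|v\|_{(q)}^{2-\theta}\le2^\theta(2t)^{2-\theta}\le4t .$$

So the part lies in a Euclidean ball of radius $2\sqrt t$. By dual Sudakov it splits into at most $\exp(C\Lambda/t)$ parts of diameter at most $t$. Continue until $2t\le\delta$ and sum the geometric series of exponents. ∎

The next lemma removes the polynomial dependence on $K$. Its use of an adaptive partition follows the classical treatment of functions of bounded variation [14].

**Lemma 4 (A Tree of Vectors).** *Fix a spanning tree $T$ and $0<t\le1$. The set of $V=(v_1,\dots,v_K)$ with $v_1=0$ and $\sum_{jk\in T}\|v_j-v_k\|_X\le1$ can be covered by $\exp\big(C\Lambda\ln^2(2/t)/t\big)$ balls of radius $t$ in the seminorm $\max_k\|v_k\|_S$.*

*Proof.* Number the types in depth-first order from type 1. This order depends only on $T$. A depth-first walk uses each edge at most twice, so $\sum_k\|v_{k+1}-v_k\|_X\le2$. Hence there are a curve $\gamma:[0,2]\to\mathbb R^d$, which is 1-Lipschitz for $\|\cdot\|_X$, and times $0=\tau_1\le\dots\le\tau_K\le2$ with $\gamma(\tau_k)=v_k$.

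Let $J=\lceil\log_2(4/t)\rceil$ and divide $[0,2]$ into $2^J$ equal intervals. Move each $\tau_k$ to the left endpoint of its interval. This changes $v_k$ by at most $t/2$ in $\|\cdot\|_X$, and so also in $\|\cdot\|_S$. Because the times are ordered, the rounded times are determined by how many fall in each interval. There are at most $(K+1)^{2^J}\le\exp(C\Lambda/t)$ possibilities.

For $l=1,\dots,J$, the increments of γ over the $2^l$ dyadic intervals of level $l$ have $\|\cdot\|_X$-norm at most $2^{1-l}$. Use Lemma 3 to approximate each within $t/(2J)$ in $\|\cdot\|_S$. The logarithm of the number of choices is at most

$$\sum_{l=1}^J2^l\cdot C\Lambda\,2^{1-l}\cdot\frac{2J}t=\frac{4C\Lambda J^2}t .$$

The value of γ at a left endpoint is a sum of at most $J$ of these increments, so it is recovered within $t/2$. ∎

*Proof of Lemma 1.* Put

$$N(W)=\mathcal L(W)+\frac{1+\operatorname{len}(W)}M,\qquad Z=\sup_W\frac{|\tilde{\mathcal L}(W)-\mathcal L(W)|}{N(W)},\qquad\Theta=\frac{MD}m .$$

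For a fixed sample, let $\Phi\subset\mathbb R^m$ consist of the vectors

$$\varphi(W)_\alpha=\frac{c_{i_\alpha}\ell_{i_\alpha}(W)}{m\,p_{i_\alpha}N(W)} .$$

These vectors are nonnegative, and their coordinates sum to at most $1+Z$. The draws are independent and $\mathbb E\tilde{\mathcal L}=\mathcal L$. Symmetrization with independent random signs $\xi_\alpha$ therefore gives

$$\mathbb EZ\le2\,\mathbb E\sup_{\varphi\in\Phi}|\langle\xi,\varphi\rangle| .\tag{7}$$

**Step 1: covering Φ.** Adding one vector to every $w_k$ changes nothing, so assume $w_1=0$. Set $\tau=1/(MN(W))\in(0,1]$ and $V=\tau W$. Then $\operatorname{len}(V)\le1$ and

$$\varphi(W)_\alpha=\frac{Mc_{i_\alpha}}{mp_{i_\alpha}}\;\tau\,\ell_{i_\alpha}(V/\tau).$$

The function $\tau\ell_i(V/\tau)$ is 2-Lipschitz in the maximum norm of the scores $(\langle v_k,x_i\rangle)_k$, a property also exploited in [15]. Its derivative in τ is the entropy of the softmax probabilities, which lies in $[0,\ln K]$. Since $s_i+c_i\le Dp_i$, we obtain

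$$\|\varphi-\varphi'\|_\infty\le\Theta\Big(2\max_k\|v_k-v_k'\|_S+|\tau-\tau'|\ln K\Big).\tag{8}$$

Also $\|v_k\|_S\le\|v_k\|_X\le\operatorname{len}(V)\le1$. Comparison with $V=0$ gives $\|\varphi\|_\infty\le\Theta t_0$, where $t_0=2+\ln K$. In particular, $Z$ is bounded.

The length depends only on the edge probabilities of $T$. By Carathéodory's theorem, we may assume that $T$ takes at most $K^2$ values. If $\operatorname{len}(V)\le1$, then $V$ has length at most one on one of these trees.

Let $1/m\le t\le t_0$ and $t'=\min(1,t)/8$. Apply Lemma 4 at radius $t'$ to each tree, and divide the range of τ into intervals of length $t'/\ln K$. Choose one member of Φ from each nonempty combination. By (8), these members form a $\Theta t$-net of Φ in the maximum norm. The logarithm of its size is at most $C\Lambda^3/t$. For $t>1$ this holds because that logarithm is $O(\Lambda)$ and $t_0=O(\Lambda)$.

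**Step 2: chaining.** Let $t_l=2^{-l}t_0$, stopping when $1/m\le t_l<2/m$. There are $O(\Lambda)$ levels. For $\varphi\in\Phi$, set $\varphi^{(0)}=0$, and for $l\ge1$ let $\varphi^{(l)}$ be a nearest point of the net at level $l$.

The difference $\varphi^{(l)}-\varphi^{(l-1)}$ has maximum norm at most $3\Theta t_l$ and $\ell_1$ norm at most $2(1+Z)$. Its squared Euclidean norm is therefore at most $6\Theta t_l(1+Z)$. There are at most $\exp(C\Lambda^3/t_l)$ such differences.

For a finite set $\mathcal V$ of vectors, $\mathbb E_\xi\max_{v\in\mathcal V}|\langle\xi,v\rangle|\le\max_{v\in\mathcal V}|v|\sqrt{2\ln(2|\mathcal V|)}$. So each level contributes at most $C\sqrt{\Theta\Lambda^3(1+Z)}$. The remainder after the last level has $\ell_1$ norm at most $2\Theta$.

By (7) and Jensen's inequality, we reach a self-bounding estimate of the kind used in [16]:

$$\mathbb EZ\le C\sqrt{\Theta\Lambda^5(1+\mathbb EZ)}+4\Theta .$$

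The assumed bound on $m$ makes $\Theta\Lambda^5$ a sufficiently small constant multiple of $\epsilon^2$. Hence $\mathbb EZ\le\epsilon/100$, and Markov's inequality completes the proof. ∎

## Supplementary Section 3: Proof of Theorem 2

Isolating one of many points by a hyperplane is a standard device in coreset lower bounds [2, 3, 5]. Our use of Fourier analysis on a small cube to obtain the factor $\epsilon^{-2}$ follows the idea of [17].

Now $\Lambda=\ln(K\kappa/\epsilon)$. Note that $\Lambda\ge\max(11,1+\ln K)$ and $\kappa\ge\min\bar\mu_{jk}\ge C\Lambda^3$.

**Step 1: groups from duality.** By the minimax theorem, there is a probability vector π on $[K]$ with the following property. If each pair with finite $\bar\mu_{jk}$ is given length $\bar\mu_{jk}(\pi_j+\pi_k)$, then a minimum spanning tree has total length κ.

List the edges of this tree by decreasing length. Since $\sum_{\rho<K}1/\rho\le\Lambda$, there is an index ρ such that the ρ-th length, which we call $t$, satisfies $\rho t\ge\kappa/\Lambda$. Clearly $\rho t\le\kappa$.

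Delete the ρ longest edges, leaving $\rho+1$ components. Call the $r=\lfloor(\rho+1)/2\rfloor$ smallest components groups $1,\dots,r$. Merge the others into group 0, which has at least $K/2$ types. Let $a(k)$ be the group of type $k$.

A tree path between different groups contains a deleted edge. By minimality of the tree, every finite pair in different groups satisfies

$$\bar\mu_{jk}(\pi_j+\pi_k)\ge t .\tag{9}$$

We also have $\kappa/(2\Lambda)\le rt\le\kappa$ and $Kt\ge\kappa/\Lambda$.

**Step 2: the dataset.** Fix the following parameters.

- $H=5\Lambda^2$, $\eta=1/(4H)$ and $h=\lceil\log_2r\rceil$.
- $P=2^g$ is the largest power of two not exceeding $Ktr/H$. Since $Kt\ge4H$, we have $P\ge2r$.
- $b\ge1$ is the largest integer with $7000(b+1)^22^{b/2}\epsilon\le1$, and $Q=2^b$.
- $B=\lfloor(d-h-g-3)/(b+1)\rfloor$.

Then $g,h\le1.5\Lambda$ and $b\le3\Lambda$, and

$$P\ge cK\kappa/\Lambda^3,\qquad B\ge cd/\Lambda,\qquad Q\ge c/(\epsilon^2\Lambda^4).\tag{10}$$

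We use disjoint sets of coordinates for three kinds of points. All unspecified coordinates are zero.

- $o_0$ is the unit vector of one dedicated coordinate.
- $o_1,\dots,o_r$ share $1+h$ coordinates, on which $o_a=(1,\zeta_a)$ for distinct strings $\zeta_a\in\{\pm1\}^h$.
- A *core point* $x(\sigma,\beta,z)$ is indexed by a *region* $\sigma\in\{\pm1\}^g$, a *block* $\beta\in[B]$ and $z\in\{0,1\}^b$. It equals $(1,\sigma)$ on $1+g$ shared coordinates, and $(1,z)$ on $1+b$ coordinates reserved for block β.

Let $Y$ be a random sign times a point chosen in one of three equally likely ways: a uniform core point, the point $o_0$, or $o_{a(k)}$ for a uniform type $k$. Choose rational numbers $m_k$ with

$$\min\big(\tfrac13,\,32H\pi_k/t\big)\le m_k\le\min\big(\tfrac13,\,64H\pi_k/t\big).$$

Type $k$ consists of the following cells.

- If $a(k)=0$, a fraction $1/3$ are *core cells*, uniform on the core points.
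- A fraction $m_k$ are *ambiguous cells*, distributed as $\pm o_0+\eta Y$ with an independent random sign.
- The rest, a fraction at least $1/3$, are *cloud cells*, distributed as $o_{a(k)}+\eta Y$.

These distributions are finite and rational. By repeating cells, we realize them exactly in an unweighted dataset with types of equal size. The core cells at each core point have total weight $\omega/(PBQ)$, where $1/6\le\omega\le1/3$.

**Step 3: pair complexities.** Put $\nu(u)=\mathbb E|\langle u,Y\rangle|$. The triangle inequality gives $\|u\|_X\le(3+\eta)\nu(u)\le4\nu(u)$. Since $Y$ is symmetric, $\mathbb E|\langle u,o+\eta Y\rangle|\ge\eta\nu(u)$ for every fixed $o$.

Two types in the same group share their cloud distribution. Hence $O_{jk}(u)\ge\eta\nu(u)/(3K)$, and $\mu_{jk}\le48H\le\bar\mu_{jk}$.

For a finite pair in different groups, the symmetry of the ambiguous cells gives $O_{jk}(u)\ge(m_j+m_k)\eta\nu(u)/(2K)$. Thus $\mu_{jk}\le32H/(m_j+m_k)$. If $m_j$ or $m_k$ equals $1/3$, this is at most $96H\le\bar\mu_{jk}$. Otherwise it is at most $t/(\pi_j+\pi_k)\le\bar\mu_{jk}$, by (9).

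**Step 4: the queries.** Suppose an $\epsilon$-coreset has fewer than $PBQ/8$ cells. Then at least $P/2\ge r$ regions contain fewer than $BQ/4$ of its core cells. Fix $r$ such regions $\sigma_1,\dots,\sigma_r$. In each, at least $B/2$ blocks contain fewer than $Q/2$ of its core cells. Call these pairs $(a,\beta)$ *deficient*.

For every $a\in[r]$ and $\beta\in[B]$, choose freely $u_{a\beta}\in\{0,1\}^b$ and $\theta_{a\beta}\in\{-1,\dots,b+1\}$. Give the types of group 0 the coefficient vector $0$. Give all types of group $a\ge1$ a vector $w^a$ with

$$\langle w^a,o_0\rangle=-1-\mathbf 1_{a=1},\qquad\langle w^a,o_{a'}\rangle=1-\operatorname{dist}(\zeta_a,\zeta_{a'})\quad(a'\ge1),$$

$$\langle w^a,x(\sigma,\beta,z)\rangle=\langle u_{a\beta},z\rangle-\theta_{a\beta}-(b+1)\operatorname{dist}(\sigma,\sigma_a).$$

Here dist is Hamming distance. It is affine in each argument, so such a vector exists. Its coordinates in block β are $(-\theta_{a\beta},u_{a\beta})$, and its other coordinates do not depend on the free choices.

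All displayed values are at most $H$ in absolute value, so the term $\eta Y$ changes each score by at most $1/4$. At $o_a$, for $0\le a\le r$, group $a$ has the highest score by a margin of at least one. At $-o_0$, the same holds for group 1. The losses $f_i$ of Supplementary Section 1 are therefore as follows.

- Cloud cells have $f_i=0$.
- Ambiguous cells have $f_i\le3$. Their winning group is fixed, so $f_i$ is an affine function of the free choices.
- A core cell has $f_i=(\langle u_{a\beta},z\rangle-\theta_{a\beta})_+$ if its region is $\sigma_a$ for some $a$, and $f_i=0$ otherwise.

The ambiguous cells have total weight at most $64H/(Kt)\le64r/P$. Every query thus satisfies

$$F(W)\le\frac rP\Big(192+\frac{b+1}3\Big)\le100(b+1)\frac rP .\tag{11}$$

**Step 5: the errors add up.** Let $\delta(\sigma,\beta,z)$ be the coreset weight minus the true weight of the core cells at $x(\sigma,\beta,z)$. By Step 4,

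$$\tilde F(W)-F(W)=\text{const}+\sum_{a,\beta}e_{a\beta}(u_{a\beta},\theta_{a\beta}),$$

where

$$e_{a\beta}(u,\theta)=\sum_z\delta(\sigma_a,\beta,z)(\langle u,z\rangle-\theta)_++(\text{a linear function of }u,\theta).$$

Let $\operatorname{osc}_{a\beta}$ be the maximum minus the minimum of $e_{a\beta}$ over the allowed $(u,\theta)$. The free choices can be made separately for each pair $(a,\beta)$. So (11) and $|\tilde F-F|\le\epsilon F$ imply

$$\sum_{a,\beta}\operatorname{osc}_{a\beta}\le200\,\epsilon(b+1)\,r/P .\tag{12}$$

For $\theta\in\{0,\dots,b\}$, a second difference removes the linear part:

$$e_{a\beta}(u,\theta-1)-2e_{a\beta}(u,\theta)+e_{a\beta}(u,\theta+1)=\sum_{z:\langle u,z\rangle=\theta}\delta(\sigma_a,\beta,z).$$

The left side is at most $2\operatorname{osc}_{a\beta}$ in absolute value. Summing over θ with alternating signs gives, for every $u$,

$$\Big|\sum_z(-1)^{\langle u,z\rangle}\delta(\sigma_a,\beta,z)\Big|\le2(b+1)\operatorname{osc}_{a\beta}.$$

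By Parseval's identity, the mean square of the left side over $u$ is $\sum_z\delta(\sigma_a,\beta,z)^2$. For a deficient pair, at least $Q/2$ core points are absent from the coreset, and each has $|\delta|\ge1/(6PBQ)$. Hence

$$\operatorname{osc}_{a\beta}\ge\frac1{17(b+1)PB\sqrt Q}.$$

There are at least $rB/2$ deficient pairs. Comparison with (12) yields $6800(b+1)^2\sqrt Q\,\epsilon\ge1$, contradicting the choice of $b$. Every $\epsilon$-coreset therefore has at least $PBQ/8$ cells, and (10) gives (4). ∎

## Supplementary Section 4: Proof of Proposition 1

We use rescaled copies of the circle example of [2]. Let $P=\lfloor2^{(K-1)/3}\rfloor\ge4$, and put $\phi_p=2\pi p/P$ and $z_p=(1,\cos\phi_p,\sin\phi_p)$ for $p\in[P]$. Type 1 is uniform on the points $\pm z_p$. Type $k\ge2$ is uniform on the points $2^{k-2}z_p$. Rescale the weights so that each type has weight one.

Let $\nu(u)$ be the mean of $|\langle u,z_p\rangle|$ over $p$. The pair $(1,2)$ has total absolute score $2\nu(u)$ and error at least $\nu(u)/2$. For $k\ge2$, the pair $(k,k+1)$ has total absolute score $3\cdot2^{k-2}\nu(u)$ and error at least $2^{k-2}\nu(u)$. All these binary complexities are therefore at most $3$.

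Consider models with $w_k=0$ for $k\ge2$. For $w_1=(-1,0,0)$, the type 1 cells at the points $+z_p$ have $f_i=1$, and all other cells have $f_i=0$. So $F=1/2$, and a $\frac12$-coreset gives those cells total weight at most $3/4$.

Suppose the coreset contains no multiple of some $z_p$. Take $w_1=(-\cos(2\pi/P),\cos\phi_p,\sin\phi_p)$. Then $\langle w_1,z_q\rangle\in[-2,0]$ for $q\ne p$. Among the retained cells, only the type 1 cells at the points $+z_q$ contribute, so $\tilde F\le3/2$.

On the other hand, $\langle w_1,z_p\rangle=1-\cos(2\pi/P)\ge8/P^2$. Type $K$ alone therefore gives $F\ge2^{K+1}/P^3\ge4$. This contradicts $\tilde F\ge F/2$. The coreset must contain a multiple of every $z_p$, and so it has at least $P$ cells. ∎
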